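# A one-step robust estimator for regression based on corrected reweighting of an arbitrarily slow start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a one-step estimator of the coefficients and the error scale in linear regression. Its starting value must be consistent but needs no rate of convergence. Residuals and weights are computed once, the coefficients solve a linear system, and the scale solves a scalar equation. We assume that the error density is known up to scale, has finite Fisher information, and has either an exponential moment or a characteristic function without zeros. The estimator is fully efficient when the dimension $p$ is fixed and the carriers have more than four moments. It is efficient in norm when $p=o(n)$ and the carriers are sub-Gaussian. For carriers in general position it keeps the breakdown point of an equivariant start.

*Keywords:* Breakdown point; Efficiency; One-step estimator; Reweighting; Stein identity; Weighted likelihood

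## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $y_i=x_i^T\beta+\sigma e_i$, $\beta\in\mathbb R^p$ and $\sigma>0$. The error $e_i$ is independent of the carrier $x_i$ and has a known density $f$. We wish to estimate $\theta=(\beta,\sigma)$ efficiently by taking a single step from a high breakdown point estimate $\hat\theta_0=(\hat\beta_0,\hat\sigma_0)$.

Agostinelli and Markatou (1998, Theorem 4.1) obtain full efficiency from one weighted likelihood step when $\hat\theta_0$ is root-$n$ consistent. Rate conditions are a standard part of one-step theory. He and Portnoy (1992) proved that ordinary reweighted least squares does not improve the rate of its start. Jurečková and Portnoy (1987) treat Newton steps from starts that converge faster than $n^{-1/4}$. Slower polynomial rates can be handled by taking more steps (Robinson, 1988) or, for a scalar parameter, by a higher-order step (Linke, 2016). Fully iterated procedures, such as those of Yohai (1987) and Agostinelli et al. (2025), instead solve a nonlinear problem in all the parameters.

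Normal errors are special, because least squares needs no start. Gervini and Yohai (2002) reach full efficiency at the normal model with adaptive weights that tend to one. He (1991) and Maronna and Yohai (2015) use the efficient fit when it is close to a robust one. Closed-form efficient second steps are also known for particular families with a Stein operator that is linear in the parameters (Ebner et al., 2023).

In this article we remove the rate condition for a general class of error laws. The density $f$ needs finite Fisher information, and either an exponential moment or a characteristic function without zeros. It need not be symmetric, and the start may depend on the sample in any way. The carriers need more than four moments if $p$ is fixed, and sub-Gaussian tails if $p=o(n)$; in the second case efficiency is in norm. To our knowledge, no earlier one-step estimator dispenses with a rate in this generality. The method is to add a term to the weighted normal equations that makes them exactly unbiased.

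Section 2 explains where rate conditions come from, and Section 3 defines the estimator. Section 4 proves efficiency, shows that some condition on $f$ beyond finite information is needed for steps of this type, and treats breakdown and bias. Section 5 gives explicit versions for normal and Cauchy errors. The first of these repairs the estimator of Agostinelli and Markatou, which can fail when started slowly. Section 6 concludes.

## 2. Background

Suppose for the moment that $\sigma=1$ is known. The initial residuals are $z_i=v_i+e_i$, where $v_i=x_i^T(\beta-\hat\beta_0)$. The usual one-step estimators have the form

$$\hat\beta=\hat\beta_0+\Big(\sum w(z_i)x_ix_i^T\Big)^{-1}\sum\psi(z_i)x_i .\tag{1}$$

Reweighted least squares has $\psi(z)=zw(z)$, and Newton's method has $w=\psi'$. At the normal model, Agostinelli and Markatou (1998) use reweighted least squares with a weight that depends on the Pearson residual $\delta=f^*/m^*-1$. Here $f^*$ is a kernel density estimate from the residuals, and $m^*$ is the model density smoothed with the same kernel.

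The error of (1) is $(\sum w(z_i)x_ix_i^T)^{-1}\sum x_i\{\psi(z_i)-v_iw(z_i)\}$. For a fixed start, the term in braces has conditional mean $E\psi(v+e)-vEw(v+e)$ at $v=v_i$. This is typically of order $v$ for reweighting and $v^2$ for Newton's method, and a rate condition serves to make it negligible. We shall instead arrange that

$$E\psi(v+e)=v\,Ew(v+e)\qquad\text{for all }v.\tag{2}$$

For normal errors, (2) with $\psi=zw-w'$ is the identity of Stein (1981), which also underlies weighted score matching (Hyvärinen, 2007). Arras and Houdré (2019) study its analogue for infinitely divisible laws. Removing bias by deconvolution is the idea of corrected scores (Nakamura, 1990), and approaching efficiency through Fourier moments goes back to Feuerverger and McDunnough (1981).

We assume throughout that $f$ is absolutely continuous and that the score

$$u(z)=(u_1(z),u_2(z))^T=\big(-f'(z)/f(z),\ -1-zf'(z)/f(z)\big)^T$$

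has a finite matrix $J=Eu(e)u(e)^T$. Then $u_1f=-f'$ and $u_2f=-(zf)'$ are integrable, $f$ and $zf$ vanish at infinity, and $Eu(e)=0$. The matrix $J$ is positive definite, since $k_1u_1+k_2u_2=0$ would force $(k_1+k_2z)f=0$.

The characteristic function $\varphi$ of $e$ is continuously differentiable away from zero, and

$$E\,u_1(e)\exp(\mathrm i\lambda e)=\mathrm i\lambda\varphi(\lambda),\qquad E\,u_2(e)\exp(\mathrm i\lambda e)=\lambda\varphi'(\lambda)\qquad(\lambda\ne0).\tag{3}$$

The first formula is an integration by parts. For the second, take $\lambda>0$ and write $\varphi(\lambda)=\int\exp(\mathrm iz)\lambda^{-1}f(z/\lambda)\,dz$. Then use $\partial_\lambda\{\lambda^{-1}f(z/\lambda)\}=\lambda^{-2}(u_2f)(z/\lambda)$ and Fubini's theorem.

Finally, put

$$X=X(x)=\begin{pmatrix}x&0\\0&1\end{pmatrix}\in\mathbb R^{(p+1)\times2},\qquad \mathcal I=E\,XJX^T .$$

The Fisher information for $\theta$ is $\mathcal I/\sigma^2$. We write $P_n$ for the sample average.

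## 3. The estimator

Let $\Omega=\{\lambda\neq0:\varphi(\lambda)\ne0\}$, and put $c=\varphi'/\varphi$ on $\Omega$. Let $\mathcal W$ be the space of real functions

$$w(z)=\int\alpha(\lambda)\exp(\mathrm i\lambda z)\,d\lambda,\qquad\alpha\in C_c^\infty(\Omega).$$

For $\tau>0$ such that $\tau\operatorname{supp}\alpha\subset\Omega$, define the real function

$$(G_\tau w)(z)=-\mathrm i\int\alpha(\lambda)\,\tau c(\tau\lambda)\exp(\mathrm i\lambda z)\,d\lambda .$$

Put $\psi_w(z)=zw(z)-(G_1w)(z)$. These operations act on pairs of functions coordinatewise.

By Lemma 2 below we can choose $w_0,w_1,\ldots\in\mathcal W^2$, with transforms $\alpha_0,\alpha_1,\ldots$, such that

$$E\,w_0(e)u(e)^T=I_2,\qquad E\|\psi_{w_j}(e)-u(e)\|^2\le4^{-j}\quad(j\ge1).\tag{4}$$

For $j\ge1$ let $K_j\subset\Omega$ be a compact neighborhood of $\operatorname{supp}\alpha_j$. Let $\Lambda_j\ge1$ bound $|\lambda|$, $|c|$, $\|\alpha_j\|$, $\|\alpha_j'\|$ and $\|\alpha_j''\|$ on $K_j$. Since $c$ is continuous, there is a decreasing sequence $r_j>0$ such that

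$$\tau\lambda\in K_j,\qquad \Lambda_j^7\{r_j+|c(\tau\lambda)-c(\lambda)|\}\le2^{-j}\tag{5}$$

whenever $\lambda\in\operatorname{supp}\alpha_j$ and $|\tau-1|\le r_j$. All these choices depend on $f$ alone.

Given the start, compute $z_i=(y_i-x_i^T\hat\beta_0)/\hat\sigma_0$. With $\chi=(\chi_1,\chi_2)^T=w_0-Ew_0(e)$ and $S=P_nxx^T$, measure the lack of fit of the start by

$$d_n=\Big\{\|S^{-1/2}P_nx\chi_1(z)\|^2+(P_n\chi_2(z))^2\Big\}^{1/2}+(p/n)^{1/4}.$$

Let $\hat\jmath$ be the largest $j\ge1$ with $2d_n\le r_j$, and put $w=(w^{(1)},w^{(2)})^T=w_{\hat\jmath}$. The corrected equations for $\vartheta=(\gamma,\tau)$ are

$$\Psi_n(\vartheta):=P_nX\{w(z)(z-x^T\gamma)-(G_\tau w)(z)\}=0.\tag{6}$$

The first $p$ of them give

$$\gamma(\tau)=\big(P_nw^{(1)}(z)xx^T\big)^{-1}P_nx\{zw^{(1)}(z)-(G_\tau w^{(1)})(z)\}.$$

This is a step of the form (1), and its matrix does not depend on $\tau$. Substitution into the last equation leaves one continuous equation in $\tau$. Like the equation of an M-scale, it uses the initial residuals without updating them. Let $\hat\tau$ be its smallest root in $[1-2d_n,1+2d_n]$, let $\hat\gamma=\gamma(\hat\tau)$, and define

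$$\hat\beta=\hat\beta_0+\hat\sigma_0\hat\gamma,\qquad\hat\sigma=\hat\sigma_0\hat\tau.\tag{7}$$

We accept the step if

$$|x_i^T\hat\gamma|\le3d_n\quad\text{for at least }\lfloor(n+p)/2\rfloor\text{ indices }i.\tag{8}$$

If (8) fails, or a quantity above is undefined, we set $\hat\theta=\hat\theta_0$. This safeguard is in the spirit of He (1991) and Maronna and Yohai (2015).

The estimator inherits regression, affine and positive scale equivariance from the start. The weights and corrections tend to zero for large residuals, and no point is downweighted for leverage alone. The weights may take negative values.

## 4. Asymptotic and robustness properties

Let $\Sigma=Exx^T$ and $\|(b,s)\|_\Sigma^2=b^T\Sigma b+s^2$. We use the following conditions.

**C1.** The density $f$ is absolutely continuous and $E\|u(e)\|^2<\infty$.

**C2.** Either $\varphi$ has no real zero, or $E\exp(k|e|)<\infty$ for some $k>0$.

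**C3.** The matrix $\Sigma$ is nonsingular, and one of the following holds.

(i) The dimension and the law of $x$ are fixed, and $x$ has a finite moment of some order greater than four.

(ii) They may depend on $n$, with $p=o(n)$, and $E\exp\{(a^Tx)^2/(Ka^T\Sigma a)\}\le2$ for all $a\ne0$ and a fixed $K$.

**C4.** $\|\hat\theta_0-\theta\|_\Sigma/\sigma\to0$ in probability.

Conditions C1 and C2 hold for the normal, logistic, Laplace, Gumbel and all Student laws.

With the normal kernel, C2 follows from condition A6(i) of Agostinelli and Markatou (1998), which for location reads $\int|f'|/m^*<\infty$. To see this, let $T$ have the kernel as its density and put $M(z)=\sup_{t\ge z}f(t)$. Fix $k>0$, and choose $z_0$ so that $\kappa=\int_{z_0}^\infty|f'|/m^*$ satisfies $\kappa E\exp(k|T|)\le1/2$. Since $f(z)\le\int_z^\infty|f'|$, we have $M(z)\le\kappa EM(z-T)$ for $z\ge z_0$. Hence $B_N=\sup_z\min\{\exp(kz),N\}M(z)$ satisfies
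$$B_N\le\exp(kz_0)\sup f+B_N/2 .$$
Letting $N\to\infty$ gives $f(z)=O(\exp(-kz))$, and the left tail is treated alike. Thus A6(i) allows only tails lighter than every exponential.

We need three lemmas. The first shows that (6) is unbiased.

**Lemma 1.** *Assume C1. If $w\in\mathcal W$ and $G_\tau w$ is defined, then for every real $v$,*

$$E\{\tau e\,w(v+\tau e)-(G_\tau w)(v+\tau e)\}=0 .$$

**Proof.** Integration by parts gives
$$\tau e\,w(v+\tau e)=\mathrm i\int\partial_\lambda\{\alpha(\lambda)\exp(\mathrm i\lambda v)\}\exp(\mathrm i\lambda\tau e)\,d\lambda .$$
Take expectations and integrate by parts again. The result is $-\mathrm i\int\alpha(\lambda)\exp(\mathrm i\lambda v)\tau\varphi'(\tau\lambda)\,d\lambda$, which equals $E(G_\tau w)(v+\tau e)$. ∎

The second shows that unbiasedness costs no efficiency.

**Lemma 2.** *Under C1 and C2, the functions $\psi_w$, $w\in\mathcal W$, are dense in $\{q\in L^2(f):Eq(e)=0\}$. Moreover, $w\mapsto Ew(e)u(e)$ maps $\mathcal W$ onto $\mathbb R^2$.*

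**Proof.** Each $\psi_w$ is bounded, and it has mean zero by Lemma 1. Let $q\in L^2(f)$ have mean zero, and put $Q(\lambda)=Eq(e)\exp(\mathrm i\lambda e)$. Since $\psi_w(z)=\mathrm i\int(\alpha'+c\alpha)\exp(\mathrm i\lambda z)\,d\lambda$,

$$E\,q(e)\psi_w(e)=\mathrm i\int(\alpha\varphi)'\,\frac Q\varphi\,d\lambda.\tag{9}$$

Suppose that $q$ is orthogonal to every $\psi_w$. By complex linearity the integral vanishes for all $\alpha\in C_c^\infty(\Omega)$, and by approximation for all $\alpha\in C_c^1(\Omega)$. The products $\alpha\varphi$ exhaust $C_c^1(\Omega)$, so $Q/\varphi$ is constant on each component of $\Omega$.

As $Q(0)=0$, continuity shows that $Q$ vanishes on the two components adjacent to zero. If $\varphi$ has no zeros, this gives $Q\equiv0$. If $e$ has an exponential moment, then $Q$ is analytic in a strip by the Cauchy–Schwarz inequality, and again $Q\equiv0$. Hence $q=0$, which proves density.

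If the last assertion failed, some $q=k_1u_1+k_2u_2\neq0$ would satisfy $Eq(e)w(e)=\int\alpha Q=0$ for all $w\in\mathcal W$. Then $Q=0$ on $\Omega$, and $q=0$ as before. ∎

Inserting (3) in (9) gives two identities for later use:

$$E\psi_w(e)u_1(e)=Ew(e),\qquad E\psi_w(e)u_2(e)=\mathrm i\int\lambda c\,(\alpha\varphi)'\,d\lambda.\tag{10}$$

The third lemma deals with the dependence of the start on the sample. Write $\rho_n=(p/n)^{1/2}$ and $\bar x=(x^T,1)^T$. Let $P$ denote expectation over a new observation, with the start held fixed. Matrix norms are operator norms. Constants $C$ do not depend on $n$, $j$ or the start, nor on $p$ under C3(ii).

**Lemma 3.** *Assume C3 with $\Sigma=I$, and put*

$$D_n(\mu)=\sup_{\|\gamma\|\le1}\big\|(P_n-P)\exp\{\mathrm i(\mu e+\gamma^Tx)\}\,\bar x\bar x^T\big\|.$$

*Then $ED_n(\mu)\le C\rho_n$ for all real $\mu$.*

**Proof.** It suffices to bound $E\sup_t|(P_n-P)F_t|$, where
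$$F_t=(a^T\bar x)(b^T\bar x)\exp\{\mathrm i(\mu e+\gamma^Tx)\}$$
and $t=(a,b,\gamma)$ ranges over a product of unit balls.

Under C3(i), for small $\kappa>0$ we have $|F_t-F_{t'}|\le C\|\bar x\|^{2+\kappa}\|t-t'\|^\kappa$, with a square integrable coefficient. The bracketing numbers are therefore polynomial, uniformly in $\mu$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives the claim.

Under C3(ii) we use the following consequence of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.10 and 2.2.11). If $N$ functions $g$ satisfy $P|g|^m\le m!\,C^ms^2$ for all integers $m\ge2$, then

$$E\max_g|(P_n-P)g|\le C'\Big\{s\sqrt{\log(2N)/n}+\log(2N)/n\Big\}.\tag{11}$$

Applied on a $1/4$-net, this shows that $\bar S=P_n\bar x\bar x^T$ has $E\|\bar S\|\le C$. Next,

$$|F_t-F_{t'}|\le|(a-a')^T\bar x||b^T\bar x|+|a'^T\bar x||(b-b')^T\bar x|+|a'^T\bar x||b'^T\bar x|\min\{2,|(\gamma-\gamma')^Tx|\}.\tag{12}$$

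By sub-Gaussianity and the Cauchy–Schwarz inequality, $F_t-F_{t'}$ satisfies the moment condition with $s=\|t-t'\|$.

Take nets of mesh $2^{-k}$ and log-cardinality at most $Cpk$, for $1\le k\le k_0$, where $\rho_n^2/2<2^{-k_0}\le\rho_n^2$. Chain through these nets, starting from $F_0=0$. By (11), the expected maximum over the finest net is at most
$$C\sum_{k\le k_0}\big(2^{-k}\sqrt k\,\rho_n+k\rho_n^2\big)\le C\rho_n .$$

It remains to treat pairs with $\|t-t'\|\le\rho_n^2$. For these, $P|F_t-F_{t'}|\le C\rho_n^2$. Put $R^2=1/\rho_n$, and apply to (12) the inequality $s^2\min(2,|v|)\le2R^2|v|+4(|s|-R)_+^2$. This gives

$$P_n|F_t-F_{t'}|\le2\rho_n^2\|\bar S\|+2\rho_n\|\bar S\|^{1/2}+4\sup_{\|a\|\le1}P_n(|a^T\bar x|-R)_+^2 .$$

The last supremum is at most $2\rho_n^4\|\bar S\|$ plus twice the maximum over a $\rho_n^2$-net. Also $P(|a^T\bar x|-R)_+^{2m}\le m!\,C^m/R^2$ for $m\ge1$. By (11), the expectation of that maximum is at most $C(R^{-2}+R^{-1}\sqrt{k_0}\,\rho_n+k_0\rho_n^2)\le C\rho_n$. ∎

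**Theorem 4.1.** *Under C1–C4, the estimator of Section 3 satisfies*

$$\Big\|\frac{\hat\theta-\theta}\sigma-\mathcal I^{-1}\frac1n\sum_{i=1}^nX(x_i)u(e_i)\Big\|_\Sigma=o_P\big(\sqrt{p/n}\big).$$

*The linear term has mean squared norm of exact order $p/n$. Under C3(i), $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N(0,\sigma^2\mathcal I^{-1})$.*

**Proof.** Transforming the data and the start together, we may take $\beta=0$, $\sigma=1$ and $\Sigma=I$. Then $E\|X^T\vartheta\|^2=\|\vartheta\|^2$, so the eigenvalues of $\mathcal I$ lie between those of $J$. This gives the order of the linear term. Put

$$\vartheta_0=(\gamma_0,\tau_0)=(-\hat\beta_0,1)/\hat\sigma_0,\qquad v=x^T\gamma_0,\qquad\eta=\|(\gamma_0,\tau_0-1)\|.$$

Thus $z=v+\tau_0e$ and $\eta=o_P(1)$. If the step is accepted, then $\hat\theta-\theta=\hat\sigma_0(\hat\vartheta-\vartheta_0)$.

*Step 1: the lack of fit.* We have $E\{w_0(z)\mid x\}=\int\alpha_0(\lambda)\exp(\mathrm i\lambda v)\varphi(\tau_0\lambda)\,d\lambda$. Expanding, and using (3) and (4),

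$$E\{\chi(z)\mid x\}=(v,\tau_0-1)^T+O(v^2+|v||\tau_0-1|)+o(|\tau_0-1|).$$

For $\eta$ below a fixed constant, the Fourier representation of $w_0$ bounds $\|(P_n-P)X\chi(z)\|$ by $CD_n(0)+C\int_{-C}^CD_n(\mu)\,d\mu$. Unit linear forms in $x$ have uniformly bounded third moments. Hence

$$\|P_nX\chi(z)-(\gamma_0,\tau_0-1)\|\le o(\eta)+O_P(\rho_n),\tag{13}$$

uniformly over such starts. Moreover $\|S-I\|\le D_n(0)=o_P(1)$, so

$$d_n=(\eta+\rho_n^{1/2})(1+o_P(1)).\tag{14}$$

It follows that $\hat\jmath\to\infty$ in probability. With probability tending to one, $\eta\le3d_n/2\le r_{\hat\jmath}$ and $\rho_n\le r_{\hat\jmath}$.

In Steps 2–4, fix any $j$ with $\eta\le r_j$ and $\rho_n\le r_j$. Omit the subscript from $w_j,\alpha_j,\Lambda_j,r_j$, and write $\psi=\psi_w$. Let $\omega$ be the supremum of the expression in braces in (5). Then $r\le\omega$ and $\Lambda^7\omega\le2^{-j}$. Put
$$\bar D_j=\frac1{2\Lambda}\int_{-\Lambda}^\Lambda D_n(\mu)\,d\mu .$$

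*Step 2: the equations at $\vartheta_0$.* Let $t=v/\tau_0$. Substituting $\mu=\tau_0\lambda$ and integrating by parts, we obtain

$$\tau_0e\,w(z)-(G_{\tau_0}w)(z)=\mathrm i\int\{A(\mu,\tau_0)+\mathrm it\,\alpha(\mu/\tau_0)\}\exp\{\mathrm i\mu(t+e)\}\,d\mu,$$

where $A(\mu,\tau)=\tau^{-1}\alpha'(\mu/\tau)+c(\mu)\alpha(\mu/\tau)$. The integrand is supported in $K_j$. At $t=0$, $\tau_0=1$ the expression equals $\psi(e)$. We have

$$\|A(\mu,\tau_0)\|\le C\Lambda^2,\qquad\|A(\mu,\tau_0)-A(\mu,1)\|\le C\Lambda^3r .$$

The difference between the two integrands is $\exp(\mathrm i\mu e)$ times

$$A(\mu,\tau_0)-A(\mu,1)+\mathrm i\mu tA(\mu,\tau_0)\int_0^1\exp(\mathrm i\mu st)\,ds+\mathrm it\,\alpha(\mu/\tau_0)\exp(\mathrm i\mu t).$$

By Lemma 1, the summands of $\Psi_n(\vartheta_0)$ and of $P_nX\psi(e)$ both have $P$-mean zero. We may therefore replace $P_n$ by $P_n-P$ in their difference.

Now $\bar x$ is the last column of $\bar x\bar x^T$, and $t\bar x$ is this matrix applied to a vector of norm at most $2r$. Also $\|\mu\gamma_0/\tau_0\|\le2\Lambda r\le1$. So each frequency $\mu$ contributes at most $C\Lambda^3rD_n(\mu)$, and

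$$\|\Psi_n(\vartheta_0)-P_nX\psi(e)\|\le C\Lambda^4r\bar D_j.\tag{15}$$

*Step 3: dependence on $\gamma$.* The Fourier representation of $w$ gives $\|(P_n-P)Xw(z)x^T\|\le C\Lambda^2\bar D_j$. For $\lambda\in\operatorname{supp}\alpha$,
$$|\varphi(\tau_0\lambda)-\varphi(\lambda)|\le\Lambda^2r,\qquad\|P\bar x\bar x^T\{\exp(\mathrm i\lambda v)-1\}\|\le C\Lambda r .$$
Integrating against $\alpha$ and using the first identity in (10), we get

$$\big\|P_nXw(z)x^T-E[X\,E\{\psi(e)u_1(e)\}\,x^T]\big\|\le C\Lambda^2\bar D_j+C\Lambda^4r.\tag{16}$$

*Step 4: dependence on $\tau$.* Let $|\tau-1|\le r$ and put $\ell(\lambda)=\int_{\tau_0\lambda}^{\tau\lambda}c(s)\,ds$. Then

$$(G_\tau w-G_{\tau_0}w)(z)=-\mathrm i\int\alpha(\lambda)\ell'(\lambda)\exp(\mathrm i\lambda z)\,d\lambda .$$

On $\operatorname{supp}\alpha$,

$$|\ell'|\le C\Lambda\omega,\qquad|\ell|\le\Lambda^2|\tau-\tau_0|,\qquad|\ell(\lambda)-(\tau-\tau_0)\lambda c(\lambda)|\le\Lambda\omega|\tau-\tau_0| .$$

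The first bound gives $\|(P_n-P)X(G_\tau w-G_{\tau_0}w)(z)\|\le C\Lambda^3\omega\bar D_j$. By integration by parts, the corresponding $P$-mean is $\mathrm i\int\ell N'\,d\lambda$, where

$$N(\lambda)=P\{X\exp(\mathrm i\lambda v)\}\,\alpha(\lambda)\varphi(\tau_0\lambda).$$

We compare $N$ with $N_0=(EX)\alpha\varphi$, for which $\|N_0'\|\le C\Lambda^2$. On $\operatorname{supp}\alpha$,

$$\|PX\{\exp(\mathrm i\lambda v)-1\}\|\le C\Lambda r,\quad\|PXv\exp(\mathrm i\lambda v)\|\le Cr,\quad|\tau_0\varphi'(\tau_0\lambda)-\varphi'(\lambda)|\le C\Lambda^3\omega .$$

The last bound uses $\varphi'=c\varphi$. The product rule now gives $\|N'-N_0'\|\le C\Lambda^4\omega$. With the second identity in (10), we conclude that

$$\big\|P_nX(G_\tau w-G_{\tau_0}w)(z)-(\tau-\tau_0)(EX)E\{\psi(e)u_2(e)\}\big\|\le C\Lambda^3\omega\bar D_j+C\Lambda^7\omega|\tau-\tau_0|.\tag{17}$$

*Step 5: the selected weights.* Put $L_{nj}=P_nX\psi_{w_j}(e)$ and $\mathcal I_j=E[X\,E\{\psi_{w_j}(e)u(e)^T\}X^T]$. Note that $\Lambda^2\le2^{-j}/\rho_n$, because $\rho_n\le r$. So (15)–(17) give

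$$\|\Psi_n(\vartheta)-L_{nj}+\mathcal I_j(\vartheta-\vartheta_0)\|\le C2^{-j}(1+\bar D_j/\rho_n)(\rho_n+\|\vartheta-\vartheta_0\|)$$

for all $\gamma$ and all $|\tau-1|\le r_j$.

By Lemma 3, $\sum_jj^{-2}\bar D_j=O_P(\rho_n)$, and hence $2^{-\hat\jmath}\bar D_{\hat\jmath}=o_P(\rho_n)$. Let $L_n=P_nXu(e)=O_P(\rho_n)$. By (4),
$$\|\mathcal I_j-\mathcal I\|\le C2^{-j},\qquad E\sum_{j\ge k}\|L_{nj}-L_n\|\le2^{1-k}\rho_n .$$
Since $\hat\jmath\to\infty$ in probability,

$$\Psi_n(\vartheta)=L_n-\mathcal I(\vartheta-\vartheta_0)+o_P(\rho_n+\|\vartheta-\vartheta_0\|),\tag{18}$$

uniformly over $\gamma\in\mathbb R^p$ and $|\tau-1|\le2d_n$.

*Step 6: existence and acceptance.* All statements in this step hold with probability tending to one. By (16), $P_nw^{(1)}(z)xx^T=J_{11}I+o_P(1)$, so $\gamma(\tau)$ is defined.

At $\tau=1\pm2d_n$ we have $|\tau-\tau_0|\ge d_n/2$, and $d_n/\rho_n\to\infty$. Hence (18) gives $(\vartheta-\vartheta_0)^T\Psi_n(\vartheta)<0$ at $\vartheta=(\gamma(\tau),\tau)$. This inner product is $\tau-\tau_0$ times the last coordinate of $\Psi_n$. That coordinate therefore changes sign, and a root exists. By (18), every root in the interval satisfies

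$$\hat\vartheta-\vartheta_0=\mathcal I^{-1}L_n+o_P(\rho_n).$$

Together with (14), this gives $\|S^{1/2}\hat\gamma\|\le2d_n$. By Chebyshev's inequality, at most $4n/9$ indices have $|x_i^T\hat\gamma|>3d_n$, so (8) holds. The expansion follows because $\hat\sigma_0\to1$ in probability. The last assertion follows from the central limit theorem. ∎

The next result shows that, for steps with fixed weights, (2) is necessary near $v=0$. It also shows that without C2 such steps may be far from efficient.

**Theorem 4.2.** *Consider the location model $y_i=\beta+e_i$ under C1. Let $w$ and $\psi$ be fixed bounded measurable functions with $Ew(e)\ne0$. Suppose that the estimator (1) is root-$n$ consistent for every nonrandom sequence of starts tending to $\beta$.*

*(a) The identity (2) holds for all $v$ in a neighborhood of zero.*

*(b) For each $\kappa>0$ there is a density satisfying C1 at which every such estimator has asymptotic efficiency below $\kappa$, even when started at $\beta$.*

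**Proof.** (a) Put $H(v)=E\psi(v+e)$ and $V(v)=Ew(v+e)$. Both functions are continuous. Suppose $H(v_k)\ne v_kV(v_k)$ for a sequence $v_k\to0$. For large $k$, the error of (1) from the fixed start $\beta-v_k$ converges to $H(v_k)/V(v_k)-v_k\neq0$.

Choose increasing $n_k$ such that, from this start and at sample size $n_k$, the event $\sqrt{n_k}\,|\hat\beta-\beta|>k$ has probability above $1/2$. Using the start $\beta-v_k$ for $n_{k-1}<n\le n_k$ contradicts the hypothesis.

(b) By (a), $E\psi(e)=0$ and $Ew(e)=H'(0)=E\psi u_1$. The efficiency from the true start is therefore $(E\psi u_1)^2/(J_{11}E\psi^2)$.

Let $f_0$ be the density proportional to $(\sin z/z)^4$. Its Fourier transform is supported in $[-4,4]$, and $J_0=\int f_0'^2/f_0$ is finite. For $L>8$ put
$$f(z)=f_0(z)\{1+\tfrac12\cos Lz\}.$$
This is a density, and it satisfies C1 because $(\sqrt f)'$ is bounded and $O(z^{-2})$. For $k=-1,0,1$ define

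$$R_k(v)=\int\{\psi(v+z)-v\,w(v+z)\}f_0(z)\exp(\mathrm ikLz)\,dz .$$

The distributional Fourier transforms of these three functions have disjoint compact supports. In particular, the functions are entire. The sum $R_0+(R_1+R_{-1})/4=H-vV$ vanishes near zero, hence everywhere. By disjointness, each $R_k$ vanishes.

From $R_1(0)=0$ we get $\int\psi f_0\sin Lz\,dz=0$. Thus

$$(E\psi u_1)^2=\Big(\int\psi f_0'\,\{1+\tfrac12\cos Lz\}\,dz\Big)^2\le\tfrac32J_0\,E\psi^2 .$$

On the other hand, $J_{11}\ge\{Eu_1(e)\sin Le\}^2=(LE\cos Le)^2=L^2/16$. The efficiency is at most $24J_0/L^2$, which is below $\kappa$ for large $L$. ∎

We turn to robustness. The breakdown point $\varepsilon^*$ of an estimator of $\theta$ is the smallest fraction of observations whose replacement can make $\|\hat\beta\|+|\log\hat\sigma|$ unbounded. For regression equivariant estimators it is at most $(\lfloor(n-p)/2\rfloor+1)/n$ (Rousseeuw and Leroy, 1987, p. 125).

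**Theorem 4.3.** *Assume C1 and C2.*

*(a) At any sample in which every $p$ carriers are linearly independent,*

$$\varepsilon^*(\hat\theta)\ge\min\Big\{\varepsilon^*(\hat\theta_0),\ \frac{\lfloor(n-p)/2\rfloor+1}n\Big\}.$$

*(b) Assume also C3(i), and that $a^Tx\ne0$ almost surely for each $a\neq0$. For each $\varepsilon_0<1/2$ there is a constant $C$ with the following property. For each $0<\varepsilon\le\varepsilon_0$, with probability tending to one,*

$$\|\hat\theta-\theta\|_\Sigma\le C\big(\|\hat\theta_0-\theta\|_\Sigma+\sigma\sqrt\varepsilon\big)$$

*simultaneously for all starts and all replacements of at most $\varepsilon n$ observations.*

**Proof.** (a) An accepted step has $d_n\le1/4$, so $\hat\sigma/\hat\sigma_0\in[1/2,3/2]$. Suppose at most $\lfloor(n-p)/2\rfloor$ points are replaced. By (8), at least $p$ original carriers satisfy $|x_i^T(\hat\beta-\hat\beta_0)|\le\hat\sigma_0$. Hence $\|\hat\beta-\hat\beta_0\|/\hat\sigma_0$ is bounded by a constant depending only on the original sample.

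(b) Normalize as in Theorem 4.1. By compactness and the uniform law of large numbers for slabs, there is $k>0$ with the following property. With probability tending to one, for every unit vector $a$, fewer than $(1/2-\varepsilon_0)n$ original carriers satisfy $|a^Tx_i|\le k$. On this event the contaminated sample has $S\ge k^2I/2$, and (8) implies $\|\hat\gamma\|\le3d_n/k$.

Split each sum in $d_n$ into the sum over the original sample, minus the deleted points, plus the inserted points. By (13), the first part contributes at most $C\eta+o_P(1)$. This remains true for large $\eta$, since $\chi$ is bounded. By the Cauchy–Schwarz inequality, each of the other two parts contributes at most $C\sqrt\varepsilon$. For the inserted points we use that their contribution to $S$ is at most $S$.

Thus $d_n\le C(\eta+\sqrt\varepsilon)$ with probability tending to one, and $\|\hat\theta-\hat\theta_0\|\le C\hat\sigma_0(\eta+\sqrt\varepsilon)$. Finally, $\hat\sigma_0\eta=\|\hat\theta_0-\theta\|$ and $\hat\sigma_0\le1+\|\hat\theta_0-\theta\|$. ∎

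## 5. Examples

For normal and Cauchy errors the correction is explicit. No sequence of weights is needed, and the scale is also obtained in closed form. In this section $p$ is fixed and $\Sigma$ is nonsingular.

We begin with normal errors and the Pearson residual weights. Let $f^*$ be the normal kernel density estimate from $z_1,\dots,z_n$ with fixed bandwidth $h$, and let $m^*$ be the $N(0,1+h^2)$ density. The chi-squared weight used by Agostinelli and Markatou (1998) is

$$\hat w=1-\frac{\delta^2}{(\delta+2)^2}=\operatorname{sech}^2\Big(\frac12\log\frac{f^*}{m^*}\Big).$$

Here $c(\lambda)=-\lambda$, so $G_\tau w=\tau^2w'$. With $w(z)=(\hat w(z),z\hat w(z))^T$, the corrected equations are

$$P_nX\{w(z)(z-x^T\gamma)-\tau^2w'(z)\}=0.\tag{19}$$

They are linear in $(\gamma,\tau^2)$.

**Theorem 5.1.** *Let the errors be normal.*

*(a) In the location model there is a consistent start from which the uncorrected one-step estimator with weights $\hat w$ is not root-$n$ consistent.*

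*(b) If $x$ has moments of all orders, the estimator defined by (19) and (7) is fully efficient from every consistent start.*

**Proof.** (a) Take $\hat\sigma_0=\sigma=1$ and $\hat\beta_0=\beta-v$, with $v>0$ fixed. Then $f^*$ converges uniformly to the $N(v,1+h^2)$ density. The error of the weighted mean therefore converges to $E\,e\,g(e)/Eg(e)$, where

$$g(t)=\operatorname{sech}^2\frac{v(t+v/2)}{2(1+h^2)} .$$

This limit is negative, since $g(t)<g(-t)$ for $t>0$. Let $v$ decrease slowly to zero, as in the proof of Theorem 4.2(a).

(b) We use the notation of Theorem 4.1. With probability tending to one, $P_nz^2\le2$. For each $t$, the average of $(z_i-t)^2$ weighted by the kernel is at most the unweighted average, because the kernel decreases in $|z_i-t|$. Differentiation then gives
$$|(\log f^*)'(t)|\le C(1+|t|),\qquad|(\log f^*)''(t)|\le C(1+t^2).$$
So $w$ belongs to a fixed class of functions whose derivatives of orders 0, 1 and 2 are bounded by $C(1+|t|)^3$.

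Give this class the norm $\sup_t(\|w(t)\|+\|w'(t)\|)/(1+|t|)^9$. For an $s$-cover, only the range $|t|\le R=Cs^{-1/6}$ matters. On that range $w$ and $w'$ are Lipschitz with constant $CR^3$. The metric entropy is therefore $O(R^4/s)=O(s^{-5/3})$.

The summands of (19) at $\vartheta_0$ are $X\{\tau_0e\,w(z)-\tau_0^2w'(z)\}$. For $\eta\le1/2$ they are Lipschitz in $(w,\gamma_0,\tau_0)$, with a coefficient polynomial in $\|x\|+|e|$. They thus form a Donsker class (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.7.11). The same holds for the summands of the coefficient matrix of (19). By Stein's identity, every member of the first class has mean zero.

Since $P_n|z-e|\to0$ in probability, $\hat w\to1$ and $\hat w'\to0$ locally uniformly in probability. By domination, the summand converges in $L^2(P)$ to $X(e,e^2-1)^T=Xu(e)$. Asymptotic equicontinuity shows that the left side of (19) at $\vartheta_0$ is $P_nXu(e)+o_P(n^{-1/2})$.

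The coefficient matrix $P_n[Xw(z)x^T,\ Xw'(z)]$ tends to the identity. Hence

$$\hat\gamma-\gamma_0=P_nxe+o_P(n^{-1/2}),\qquad\hat\tau^2-\tau_0^2=P_n(e^2-1)+o_P(n^{-1/2}),$$

which gives the efficient expansion. ∎

For Cauchy errors the correction only lengthens the ordinary reweighted least squares step. Let $\tilde\gamma$ be the coefficient in the weighted least squares regression of $z_i$ on $x_i$, with weights $W_i=1/(1+z_i^2)$. Put $R=P_nW(z-x^T\tilde\gamma)^2<1$, and define

$$\hat\beta=\hat\beta_0+\frac{\hat\sigma_0\tilde\gamma}{1-R},\qquad\hat\sigma=\frac{\hat\sigma_0R}{1-R}.\tag{20}$$

In the location-scale model, (20) is a complex quasi-arithmetic mean of the kind studied by Akaoka et al. (2022).

**Theorem 5.2.** *Let the errors be Cauchy and $E\|x\|^4<\infty$. The estimator (20) is root-$n$ consistent whenever $\|\hat\beta_0\|+|\log\hat\sigma_0|=O_P(1)$, even if the start is inconsistent. It is fully efficient if the start is consistent.*

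**Proof.** The Poisson formula gives $E(v+\tau e+\mathrm i)^{-1}=\{v+\mathrm i(1+\tau)\}^{-1}$. Multiply by $v+\mathrm i(1+\tau)$ and separate real and imaginary parts. This shows that, for every fixed start, the equations

$$P_nxW\{(1+\tau)z-x^T\gamma\}=0,\qquad P_n[1-W\{zx^T\gamma+1+\tau\}]=0$$

have mean zero at $\vartheta_0$. They are linear, and their solution gives (20).

Both $W$ and $zW$ are functions of bounded variation of $z$, and $z$ ranges over a finite-dimensional space of functions. As the start ranges over a compact subset of $\mathbb R^p\times(0,\infty)$, the summands and their coefficients therefore satisfy the uniform entropy condition, with envelope $C(1+\|x\|^2)$. So they form Donsker classes, and the left sides at $\vartheta_0$ are $O_P(n^{-1/2})$.

The negative of the Jacobian has symmetric part $\operatorname{diag}(P_nWxx^T,P_nW)$. With probability tending to one, this is positive definite uniformly over the compact set. The first claim follows.

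For a consistent start, the negative Jacobian tends to $\operatorname{diag}(\Sigma/2,1/2)=\mathcal I$, and the summand at $\vartheta_0$ tends to $Xu(e)$ in $L^2(P)$. Asymptotic equicontinuity gives the second claim. ∎

In either example one may accept the step only if $d_n\le1/4$, $|\hat\tau-1|\le2d_n$ and (8) hold. Under C3(i) and C4, (14) shows that this happens with probability tending to one. Theorem 4.3 then applies, because its proof uses only these three restrictions on the step.

## 6. Conclusions

Under C1–C3, one corrected reweighting step turns any consistent start into an efficient estimator of the regression and scale parameters. Efficiency is in norm when the dimension grows. Under the design conditions of Theorem 4.3, the step keeps the breakdown point of an equivariant start, and it also keeps a contamination bias of order $\sqrt\varepsilon$.

The correction uses the shape of the error density, so the results do not cover an unknown error law. The efficiency statements are asymptotic, and we have not studied the choice of the weights $w_j$ in finite samples.
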